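# From Delay DAE Control Systems to the Feedback Canonical Form: Quadratic Memory Bounds and a Nonexistence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Respondek derived the feedback canonical form **FBCF** of linear differential-algebraic control systems (DACSs) from an extended Morse canonical form, and proposed delay systems for further study. We examine how far the **FBCF** extends to DACSs with one state delay $\tau$, under transformations that are polynomial in the delay operator and have polynomial inverses. First, for every $n\ge2$ we construct a single-input system with $n$ states that can be brought to a delay-free **FBCF**, but only with a memory of at least $\big(\binom n2+1\big)\tau$. Then we show that, whenever the delay can be removed, this memory suffices for completely controllable DACSs with $n$ generalized states, and $\big(\binom n2+2n\big)\tau$ suffices without controllability. Finally, we prove that the class of all such delay DACSs with $l$ equations, $n$ generalized states and $m$ inputs has a Borel measurable canonical form if and only if $\min(l,n)\le2$.

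## 1. Introduction

Let a linear differential-algebraic control system (DACS) with one delay $\tau>0$ be given by
$$
\Delta:\quad E\dot x(t)=Hx(t)+Tx(t-\tau)+Lu(t),\tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $E,H,T\in\mathbb R^{l\times n}$ and $L\in\mathbb R^{l\times m}$. We write $\delta$ for the operator $(\delta x)(t)=x(t-\tau)$ and put $H_\delta=H+\delta T$.

For $T=0$, such systems are classified by the feedback canonical form **FBCF** of Loiseau, Özçaldiran, Malabre and Karcanias [2]. Quasi-canonical versions were given in [3]. Chen and Respondek [1] constructed the **FBCF** by attaching an ODE control system, called an explicitation, to the DACS, and extending the canonical form of Morse [4] to that system. In [1, Remark 2.6] they defined the explicitation for delay DACSs as well and left its application open. Our purpose is to find how much of their conclusion survives a delay.

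Delay systems have been treated as systems over $\mathbb R[\delta]$ since the 1970s, see [5] for pole assignment and [6] for forms of special classes. Over rings, locally Brunovský systems have complete invariants, see [7], while the general feedback classification is wild [8]. Wildness does not exclude a canonical form, since Belitskii's algorithm gives one for wild matrix problems over an algebraically closed field [9]. We know of no earlier sharp bound on the length of the past that the normalizing transformation must use, and of no proof that systems (1) have no canonical form. With $N=\binom n2$ and memory counted in multiples of $\tau$, our results are the following.

| Class of systems (1) | Result | Theorems |
|---|---|---|
| delay removable, completely controllable, $n\ge2$ | worst-case memory exactly $N+1$ | 3.1, 3.2 |
| delay removable, $n\ge2$ | worst-case memory between $N+1$ and $N+2n$ | 3.1, 3.2 |
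| fixed size, $\min(l,n)\le2$ | bounded memory, semialgebraic canonical form | 4.2 |
| fixed size, $\min(l,n)\ge3$ | unbounded memory, no Borel canonical form | 4.1, 4.2 |

Several ideas are borrowed. The lower bound adapts Hermite's approximation of exponentials and the determinant argument of Mahler [10]. The passage from pointwise to polynomial equivalence is of a kind known for similarity [11] and for locally Brunovský systems [7]. Our contribution there is the bound on degrees. The nonexistence proof combines the Latimer–MacDuffee view of similarity [12] with the classical nonmeasurability argument for an irrational rotation.

Section 2 defines the transformations and recalls the **FBCF**. Section 3 states the memory bounds, and Section 4 treats systems whose delay need not be removable. Section 5 gives an example. The proofs are collected in Section 6 and the conclusions in Section 7. The standard facts (A1)–(A4) are stated in the Appendix.

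Throughout, $N=\binom n2$, and $\deg$ is the largest degree in $\delta$ of an entry of a matrix. A square polynomial matrix is *unimodular* if its determinant is a nonzero constant. The row space of $E$ is $\operatorname{row}E$.

## 2. Bicausal feedback equivalence for delay DACSs

**Definition 2.1.** A *morphism* from $\Delta=(E,H_\delta,L)$ to $\tilde\Delta=(\tilde E,\tilde H_\delta,\tilde L)$ is a quadruple $\phi=(Q,P,F,G)$ of matrices over $\mathbb R[\delta]$ such that
$$
\tilde EP=QE,\qquad \tilde H_\delta P+\tilde LF=QH_\delta,\qquad \tilde LG=QL.\tag{2}
$$
Its *memory* is the largest of the degrees of $Q,P,F,G$. If $Q,P,G$ are unimodular, then $\phi$ is a *bicausal transformation*, and we write $\Delta\sim\tilde\Delta$.

A morphism maps solutions to solutions by $\tilde x=P(\delta)x$ and $\tilde u=F(\delta)x+G(\delta)u$. With memory $\mu$, it uses signals on $[t-\mu\tau,t]$ only. Morphisms compose as the matrices
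$$
\operatorname{diag}\left(Q,\begin{bmatrix}P&0\\F&G\end{bmatrix}\right),
$$
with which we identify them. We also use (2) over $\mathbb C[\delta]$ and over fields.

For constant invertible matrices, (2) is the ex-fb-equivalence of [1, Definition 2.1], with feedback matrices $-G^{-1}F$ and $G^{-1}$. For $z\in\mathbb C$, the *frozen system* $\Delta(z)$ is the delay-free complex DACS $(E,H+zT,L)$.

**Theorem 2.2 (FBCF [2], see [1, Theorem 4.4]).** *Every delay-free real DACS is ex-fb-equivalent to a direct sum of unused inputs, one ODE $\dot x=A^{nn}x$, and blocks from the table below. Each of these blocks consists of the equations $\dot x_i=x_{i+1}$, $1\le i<k$, and the listed ones.*

| Block | Range | Additional equations |
|---|---|---|
| $CV_k$ | $k\ge1$ | none |
| $CU_k$ | $k\ge1$ | $\dot x_k=u$ |
| $PV_k$ | $k\ge1$ | $0=x_1$ |
| $PU_k$ | $k\ge0$ | $0=x_1,\ \dot x_k=u$ |
| $O_k$ | $k\ge0$ | $0=x_1,\ \dot x_k=0$ |

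*Here $PU_0$ means $0=u$, and $O_0$ means $0=0$.*

Over $\mathbb C$, the ODE splits into Jordan blocks $NN_k(\lambda)$. These and the unused input are also called blocks. The pencil $[sE-H,\,-L]$ of every block is a single Kronecker block.

A delay-free DACS is *completely controllable* if
$$
\operatorname{rank}[E,L]=\operatorname{rank}[\lambda E-H,L]=\operatorname{rank}[E,H,L]\quad\text{for all }\lambda\in\mathbb C.
$$
Checking this block by block, one sees that it allows only $CV_k$, $CU_k$, $PU_0$, $O_0$ and unused inputs.

## 3. From a delay DACS to the feedback canonical form FBCF

Let $S$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $b=(0,\dots,0,1)^{\mathsf T}$. Then $CU_n$ is the system $\dot x=Sx+bu$.

**Theorem 3.1 (lower bound).** *For every $n\ge2$ there is $T\in\mathbb Q^{n\times n}$ such that the system*
$$
\dot x(t)=Sx(t)+Tx(t-\tau)+bu(t)\tag{3}
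$$
*has the following properties.*

*(i) It is bicausally equivalent to $CU_n$.*

*(ii) If $K\in\mathbb R[\delta]^{1\times n}$ and $\det(sI-S-\delta T-bK)$ does not depend on $\delta$, then $\deg K\ge N+1$.*

*(iii) Every bicausal transformation from (3) to a delay-free DACS has $\deg P\ge N$ and $\deg F\ge N+1$.*

The proof is in Section 6.1. By the next theorem, more inputs and a singular $E$ cannot make a completely controllable example worse.

**Theorem 3.2 (upper bound).** *Let $n\ge1$. A system (1) is bicausally equivalent to a delay-free DACS if and only if all frozen systems $\Delta(z)$, $z\in\mathbb C$, are ex-fb-equivalent over $\mathbb C$. In that case there is a bicausal transformation from $\Delta$ to the **FBCF** of $\Delta(0)$ with memory at most*

*(i) $N+1$, if $\Delta(0)$ is completely controllable;*

*(ii) $N+2n$, in general.*

The proof is in Section 6.2.

**Remark 3.3.** The bounds do not depend on $l$ or $m$. For a single-input ODE system, bound (i) follows from Cramer's rule applied to the controllability matrix. Theorem 3.1 shows that it is attained even though the determinant of that matrix has to be constant. Memory refers to the map from the given system to the canonical one. We do not claim the same bounds for its inverse.

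## 4. Canonical forms when the delay need not be removable

We regard systems of a fixed size $(l,n,m)$ as points $(E,H,T,L)$ of a Euclidean space. A *complete invariant* on a class of systems is a map $I$ into a complete separable metric space such that $I(\Delta)=I(\tilde\Delta)$ if and only if $\Delta\sim\tilde\Delta$. A *canonical form* is a complete invariant whose value at $\Delta$ is a system equivalent to $\Delta$.

Fix $\epsilon\in\{0,1\}$. Let $\zeta$ be the root of $\rho(s)=(1+\epsilon)s^2-\frac12s+1$ in the upper half-plane, and let $\alpha=\arg\zeta$. For $\theta\in\mathbb R$, define real numbers $r_1,r_2$ by $r_1+r_2\zeta=e^{i\theta}$, and set
$$
\Delta_\theta:\quad\begin{cases}\dot x_1(t)=x_2(t),\\ \dot x_2(t)=-x_1(t)+x_2(t-\tau),\\ \epsilon\dot x_3(t)=r_1x_1(t)+r_2x_2(t)+\frac12x_3(t)-x_3(t-\tau).\end{cases}
$$

**Theorem 4.1.** *The number $\alpha/\pi$ is irrational. We have $\Delta_\theta\sim\Delta_{\tilde\theta}$ if and only if $\theta-\tilde\theta\in k\alpha+\pi\mathbb Z$ for some $k\in\mathbb Z$. In that case every bicausal transformation from $\Delta_\theta$ to $\Delta_{\tilde\theta}$ has memory at least $|k|$.*

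For a general system (1), let $\chi\in\mathbb R(\delta)[s]$ be the monic greatest common divisor of the nonzero minors of largest order of $[sE-H_\delta,\,-L]$. Put $\chi=1$ for the zero pencil. The number $n_2=\deg_s\chi$ is the size of $A^{nn}$ when $\delta$ is treated as a generic parameter.

**Theorem 4.2.** *Fix $l,n,m$.*

*(i) If $\min(l,n)\ge3$, the systems (1) of this size have no Borel complete invariant, and the least memory needed to relate two equivalent ones is unbounded.*

*(ii) If $\min(l,n)\le2$, that memory is bounded in terms of $l,n,m$, and a semialgebraic canonical form exists.*

*(iii) For every size, the conclusions of (ii) hold on the class of systems with $n_2\le1$.*

The proofs are in Sections 6.3 and 6.4.

**Remark 4.3.** For $\epsilon=0$ the systems $\Delta_\theta$ have $n_2=2$, so the threshold in (iii) is sharp. For $\epsilon=1$ they have $E=I$, as does (3). A system with $E=I$ is its own explicitation and satisfies the condition $\ker E\subseteq\ker T$ singled out in [1, Remark 2.6]. Hence Theorems 3.1 and 4.1 also restrict any bicausal version of the extended Morse canonical form, even under that condition.

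## 5. Example

For $n=3$, the construction of Section 6.1 gives
$$
T=\begin{bmatrix}-1&4&-2\\-2&5&-2\\0&0&0\end{bmatrix}.
$$
System (3) is mapped to $CU_3$ by $G=1$ and
$$
Q=P=\begin{bmatrix}1-2\delta&2\delta&0\\-\delta-2\delta^2&1+2\delta+2\delta^2&0\\-2\delta-3\delta^2-2\delta^3&4\delta+4\delta^2+2\delta^3&1\end{bmatrix},
$$
$$
F=\begin{bmatrix}-6\delta^2-5\delta^3-2\delta^4&\ -2\delta+9\delta^2+6\delta^3+2\delta^4&\ 4\delta\end{bmatrix}.
$$
Indeed, $\det P=1$, $Pb=b$ and $P(S+\delta T)=SP+bF$. The new input involves $x(t-4\tau)$, and by Theorem 3.1 this cannot be avoided. For $n=10$, the same construction forces a memory of $46\tau$.

## 6. Proofs of the results

### 6.1. Proof of Theorem 3.1

*Construction of $T$.* The $N$ functions $w^ie^{jw}$ with $i,j\ge0$ and $i+j\le n-2$ form a basis of the kernel of
$$
\prod_{j=0}^{n-2}\left(\frac{d}{dw}-j\right)^{n-1-j}.
$$
So exactly one linear combination of them has prescribed derivatives of orders $0,\dots,N-1$ at $w=0$. Hence, for $1\le j\le n$, there is a unique polynomial
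$$
f_j(y,w)=y^{j-1}w^{n-j}+(\text{terms of total degree at most }n-2)
$$
with $f_j(e^w,w)=O(w^N)$ as $w\to0$. Its coefficients are rational.

Every polynomial of total degree at most $n-1$ with this vanishing property is a linear combination of the $f_j$. To see this, cancel its terms of degree $n-1$ and use uniqueness. This applies to $yf_j-wf_{j+1}$, whose terms of degree $n$ cancel. Thus
$$
yf_j=wf_{j+1}+\sum_{k=1}^nt_{jk}f_k,\qquad 1\le j<n,\tag{4}
$$
with rational $t_{jk}$. Put $t_{nk}=0$, $T=(t_{jk})$ and $A=S+\delta T$.

*Proof of (i).* Let $\xi$ be the column of polynomials $\xi_j(s,\delta)=\delta^{n-1}f_j(s/\delta,1/\delta)$. Then (4) becomes
$$
s\xi=A\xi+b\,s\xi_n.\tag{5}
$$
Write $\xi=\Xi(\delta)\sigma$, where $\sigma=(1,s,\dots,s^{n-1})^{\mathsf T}$. By the form of the $f_j$, we have $\Xi(0)=I$ and $\Xi b=b$, and column $i$ of $\Xi$ has degree at most $n-i$. The vanishing property gives
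$$
\xi=O(\delta^{\,n-1-N})\quad\text{along } s=\delta e^{1/\delta},\ \delta\to+\infty.\tag{6}
$$

Replacing the first column of $\Xi$ by $\Xi\sigma=\xi$ does not change the determinant. The degree bounds of the other columns add up to $N-(n-1)$. By (6), the polynomial $\det\Xi$ is therefore bounded as $\delta\to+\infty$. Hence $\det\Xi=\det\Xi(0)=1$.

Since $\xi_n$ is monic of degree $n-1$ in $s$, there is a polynomial row $\kappa(\delta)$ with $\kappa\sigma=s^n-s\xi_n$. Multiplying (5) by $\Xi^{-1}$ and using $s\sigma=S\sigma+bs^n$ gives
$$
\Xi^{-1}A\,\Xi=S+b\kappa.\tag{7}
$$
So $Q=P=\Xi^{-1}$, $F=\kappa\Xi^{-1}$, $G=1$ is a bicausal transformation to $CU_n$.

*Proof of (ii).* By (7), $A+bK$ is similar to the companion matrix $S+b(\kappa+K\Xi)$. Hence
$$
\det(sI-A-bK)=s\xi_n-K\xi.
$$
Suppose the left side does not depend on $\delta$. Along the curve in (6) it is then asymptotic to $\delta^n$, while $s\xi_n=O(\delta^{n-N})=o(\delta^n)$. It follows that $K\ne0$ and $\deg K+n-1-N\ge n$.

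*Proof of (iii).* Let $(Q,P,F,G)$ be a bicausal transformation to a delay-free system $(\tilde E,\tilde H,\tilde L)$. Then $G$ is a nonzero constant and $\tilde E=QP^{-1}$ is invertible. By (2),
$$
A-bF/G=P^{-1}\tilde E^{-1}\tilde HP.
$$
Part (ii) gives $\deg F\ge N+1$.

Setting $\delta=0$ shows that the target is ex-fb-equivalent to $CU_n$. Composing with a constant transformation does not change $\deg P$, so assume that the target is $CU_n$. Then $P\Xi$ is the state part of an automorphism of $CU_n$. Its rows satisfy $p_{i+1}=p_iS$ and $p_ib=0$ for $i<n$, which forces $P\Xi=\gamma I$ with $\gamma\in\mathbb R\setminus\{0\}$. Thus $P\xi=\gamma\sigma$. The last row of this identity and (6) give $\deg P\ge N$. ∎

### 6.2. Proof of Theorem 3.2

We first bound the degrees of generators for the morphisms into a single block. We then show that a bicausal transformation can be assembled without raising the degree.

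Put $Z_0=\{q\in\mathbb C^{1\times l}:qL=0\}$ and $Z_1=\{q\in Z_0:qE=0\}$. Fix subspaces $V\subseteq\mathbb C^{1\times n}$ and $Z\subseteq Z_0$. A *$(Z,V)$-chain of length $j\ge1$* is a tuple $q_1,\dots,q_j\in Z_0[\delta]$ with
$$
q_1\in Z[\delta],\qquad q_iH_\delta=q_{i+1}E\quad(i<j),\qquad q_jH_\delta\in V[\delta].\tag{8}
$$
Over $\mathbb C(\delta)$, define a sequence of Wong type by
$$
V_0=V\otimes\mathbb C(\delta),\qquad V_{i+1}=\{qE:\ qL=0,\ qH_\delta\in V_i\},
$$
and put $c_i=n-\dim V_i$.

**Lemma 6.1.** *Let $D=c_0+\dots+c_{j-1}$. The $\mathbb C[\delta]$-module of $(Z,V)$-chains of length $j$ is generated by chains with $\deg q_i\le D+i-1$ for all $i$.*

*Proof.* We use (A2) on the projective line with affine coordinate $\delta$. Right multiplication gives maps $E:\mathcal O^l\to\mathcal O^n$ and $H_\delta:\mathcal O^l\to\mathcal O(1)^n$. Put $\mathcal V_0=V\otimes\mathcal O$ and
$$
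\mathcal U_i^Z=\ker\Big(Z\otimes\mathcal O\xrightarrow{\ H_\delta\ }(\mathcal O^n/\mathcal V_i)(1)\Big),\qquad \mathcal V_{i+1}=\mathcal U_i^{Z_0}E.
$$
Here $\mathcal V_{i+1}$ is the image sheaf, not its saturation. The generic stalk of $\mathcal V_i$ is $V_i$.

Let $h_i=-\deg\mathcal V_i$, so that $(\mathcal O^n/\mathcal V_i)(1)$ has degree $h_i+c_i$. The cokernel of the map defining $\mathcal U_i^Z$ is globally generated, so it has nonnegative degree. The image of that map therefore has degree at most $h_i+c_i$, and
$$
\deg\mathcal U_i^Z\ge-(h_i+c_i).
$$
The kernel of $\mathcal U_i^{Z_0}\to\mathcal V_{i+1}$ lies in a trivial bundle, so it has nonpositive degree. Hence $h_{i+1}\le h_i+c_i$. Since $h_0=0$, the subsheaf $\mathcal U_{j-1}^Z$ of $\mathcal O^l$ has degree at least $-D$. It is thus a sum of line bundles $\mathcal O(a)$ with $-D\le a\le0$.

Conditions (8) define a subsheaf $\mathcal C_j^Z$ of $\bigoplus_{i=1}^jZ_0\otimes\mathcal O(i-1)$. Put $\mathcal C_0^Z=0$. By induction on $j$, a germ $q_1$ extends to a germ of a chain exactly when it lies in $\mathcal U_{j-1}^Z$. If $q_1=0$, the remaining rows form a chain with $q_2E=0$. So projection to $q_1$ gives an exact sequence
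$$
0\to\mathcal C_{j-1}^{Z_1}(1)\to\mathcal C_j^Z\to\mathcal U_{j-1}^Z\to0.
$$
By induction on $j$ and (A2), $\mathcal C_j^Z(D)$ is globally generated. Its global sections are the chains with $\deg q_i\le D+i-1$. Restricting to the affine line proves the lemma. ∎

**Lemma 6.2.** *Let $B$ be a block with $k$ states, and let $\mathcal H$ be the module of morphisms $\Delta\to B$ over $\mathbb C[\delta]$. Suppose some element of $\mathcal H$ has $\operatorname{rank}P=k$ over $\mathbb C(\delta)$. Then $\mathcal H$ is generated by morphisms of memory at most $N+2n$. If $B$ is completely controllable, memory $N+1$ suffices.*

*Proof.* Let $p_i$ and $q_i$ be the rows of $P$ and $Q$, with the algebraic equation of $B$, if any, listed first.

For an unused input, $(F,G)$ is arbitrary. For $CV_1$, the row $p_1$ is arbitrary. For $CU_1$ and $PU_0$, the morphism is determined by $q_1$, which is arbitrary in the first case and satisfies $q_1E=0$ in the second. In these four cases there are generators of memory at most $1$.

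For the other blocks, (2) says that $q_1,\dots,q_j$ is a chain with the data below. For $NN_k(\lambda)$, replace $H_\delta$ by $H_\delta-\lambda E$ throughout.

| Block | $j$ | $Z$ | $V$ | Memory of generators at most |
|---|---|---|---|---|
| $CV_k$ | $k-1$ | $Z_0$ | $\mathbb C^{1\times n}$ | $D+j$ |
| $CU_k$ | $k-1$ | $Z_0$ | $\operatorname{row}E$ | $D+j+1$ |
| $PV_k$ | $k$ | $Z_1$ | $\mathbb C^{1\times n}$ | $D+j$ |
| $PU_k$ | $k$ | $Z_1$ | $\operatorname{row}E$ | $D+j+1$ |
| $NN_k(\lambda)$ | $k$ | $Z_0$ | $0$ | $D+j-1$ |
| $O_k$ | $k+1$ | $Z_1$ | $0$ | $D+j-1$ |

The last column follows from Lemma 6.1. Each row of $P$ is one of the rows $q_iE$, except that $p_k=q_jH_\delta$ in the first four cases. For $CU_k$ and $PU_k$, there is one more row $q_{j+1}$. It is any solution of $q_{j+1}E=p_k$, and $F=q_{j+1}H_\delta$, $G=q_{j+1}L$. Since $E$ is constant, one solution has degree at most $\deg p_k$. The homogeneous solutions add generators of memory at most $1$.

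It remains to bound $D$. Take a morphism with independent rows $p_1,\dots,p_k$, so that $k\le n$.

In the first four cases $V_1\subseteq V_0$, so the sequence $V_i$ decreases. Moreover $p_{k-i}\in V_i$ for $0\le i<k$. Thus $V_i$ contains $p_1,\dots,p_{k-i}$, and $c_i\le n-k+i$. For $CV_k$ and $CU_k$ this gives
$$
D+j\le\sum_{i=0}^{k-2}(n-k+i+1)\le1+\dots+(n-1)=N.
$$
For $PV_k$ and $PU_k$ the sum has the extra term $n$, so $D+j+1\le N+n+1\le N+2n$.

In the last two cases $V_0=0$, so the sequence increases. For $i\le k$, the space $V_i$ contains $p_{k-i+1},\dots,p_k$, so $c_i\le n-i$. Hence $D\le N+n$ and $D+j-1\le N+2n$. For $O_0$ the bound is $D=n\le N+1$. ∎

**Lemma 6.3.** *Let $\mathbb F$ be a field, and let $\mathcal K\subseteq\mathcal H\subseteq\mathbb F[\delta]^r$ be submodules, both generated by vectors of degree at most $\mu$. If $\mathcal H/\mathcal K$ is free, it has a basis represented by vectors of degree at most $\mu$.*

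*Proof.* Among all tuples $v_1,\dots,v_t$ representing a basis, choose one with the least sum of degrees. Let $\mathcal L$ be generated by $\mathcal K$ and the $v_i$ of degree at most $\mu$. By (A1), $\mathcal L$ has a reduced basis of degree at most $\mu$. Adjoining the $v_i$ of degree greater than $\mu$ gives a basis of $\mathcal H$.

Suppose its leading coefficient vectors satisfy a nontrivial linear relation. The relation must involve an adjoined vector. Take an involved $v_i$ of largest degree. Subtracting polynomial multiples of the other involved vectors lowers its degree, and the new tuple still represents a basis of $\mathcal H/\mathcal K$. This contradicts minimality.

So the basis of $\mathcal H$ is reduced. By (A1), every element of $\mathcal H$ of degree at most $\mu$ then lies in $\mathcal L$. Hence $\mathcal H=\mathcal L$, and no vector was adjoined. ∎

*Proof of Theorem 3.2.* *Only if.* Evaluate a bicausal transformation at $\delta=z$.

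*If.* Write the complex **FBCF** of $\Delta(0)$ as $\Sigma=\bigoplus_aB_a^{\,r_a}$, with pairwise non-isomorphic blocks and $r_a\ge1$. Let $\mu$ be the bound claimed in (i) or (ii).

The module $\mathcal H_a$ of morphisms $\Delta\to B_a$ over $\mathbb C[\delta]$ is the kernel of a polynomial matrix. At $\delta=z$, the kernel of this matrix is $\operatorname{Hom}(\Delta(z),B_a)$, whose dimension does not depend on $z$. The nonzero invariant factors of the matrix are therefore constant, and
$$
\mathcal H_a/(\delta-z)\mathcal H_a\cong\operatorname{Hom}(\Delta(z),B_a)\quad\text{for every }z\in\mathbb C.\tag{9}
$$
In particular, a projection $\Delta(0)\to B_a$ lifts to $\mathcal H_a$. So Lemma 6.2 applies, and $\mathcal H_a$ is generated in degree at most $\mu$.

Let $\mathcal K_a\subseteq\mathcal H_a$ be generated by all products $\eta\phi$, where $\phi\in\mathcal H_{a'}$ for some $a'$, and $\eta:B_{a'}\to B_a$ is a constant non-invertible morphism. Since $\eta$ is constant, $\mathcal K_a$ is also generated in degree at most $\mu$. By (9) and (A3), every fibre of $\mathcal H_a/\mathcal K_a$ has dimension $r_a$. This module is therefore free of rank $r_a$.

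By Lemma 6.3, it has a basis represented by morphisms of memory at most $\mu$. Stack these morphisms, for all $a$, into $\phi:\Delta\to\Sigma$. By (A3), $\phi(z)$ is invertible for every $z\in\mathbb C$. So $Q,P,G$ are unimodular.

Finally, we make $\phi$ real. If $B_a$ is real, then $\mathcal H_a$ and $\mathcal K_a$ are stable under conjugation of coefficients, and we apply Lemma 6.3 to their real parts. For conjugate non-real Jordan blocks, we choose conjugate bases. Passing to real and imaginary parts is a constant transformation, and it puts $A^{nn}$ in real Jordan form. ∎

### 6.3. Proofs of Theorem 4.1 and Theorem 4.2(i)

*Proof of Theorem 4.1.* We have
$$
4\cos^2\alpha=\frac{(\zeta+\bar\zeta)^2}{\zeta\bar\zeta}=\frac1{4(1+\epsilon)}.
$$
This is not an algebraic integer, so $\alpha/\pi$ is irrational.

The system $\Delta_\theta$ has $E=\operatorname{diag}(1,1,\epsilon)$ and
$$
H_\delta=\begin{bmatrix}A&0\\r&\lambda\end{bmatrix},\qquad A=\begin{bmatrix}0&1\\-1&\delta\end{bmatrix},\qquad r=(r_1,r_2),\qquad\lambda=\tfrac12-\delta.
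$$
Since $\delta I=A+A^{-1}$, the ring $\mathbb R[\delta][A]$ is the Laurent polynomial ring $\mathbb R[s,s^{-1}]$, with $s$ corresponding to $A$. The rows $(1,0)$ and $(1,0)A$ are a basis of $\mathbb R[\delta]^{1\times2}$. Hence $p\mapsto(1,0)p(A)$ identifies $\mathbb R[s,s^{-1}]$ with this row module, and every polynomial matrix commuting with $A$ has the form $p(A)$. The row $r$ corresponds to $r_1+r_2s$. Also,
$$
\epsilon A-\lambda I=A^{-1}\rho(A),
$$
and this matrix is invertible over $\mathbb R(\delta)$.

Let $(Q,P)$ be a morphism $\Delta_\theta\to\Delta_{\tilde\theta}$, partitioned into blocks of sizes $2$ and $1$. The $(1,2)$ blocks of (2) give $P_{12}=\epsilon Q_{12}$ and $AP_{12}=\lambda Q_{12}$. Hence $P_{12}=Q_{12}=0$. The remaining equations are equivalent to
$$
Q_{11}=P_{11},\qquad Q_{21}=\epsilon P_{21},\qquad Q_{22}=P_{22},\qquad AP_{11}=P_{11}A,
$$
$$
\tilde rP_{11}-P_{22}\,r=P_{21}A^{-1}\rho(A).\tag{10}
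$$

The units of $\mathbb R[s,s^{-1}]$ are the nonzero monomials. So the morphism is bicausal exactly when $P_{11}=\beta A^k$ and $P_{22}=\gamma$, with $k\in\mathbb Z$ and nonzero real $\beta,\gamma$. Equation (10) can then be solved for $P_{21}$ if and only if $\rho$ divides
$$
\beta s^k(\tilde r_1+\tilde r_2s)-\gamma(r_1+r_2s).
$$
This means $\beta\zeta^ke^{i\tilde\theta}=\gamma e^{i\theta}$. Such $\beta,\gamma$ exist exactly when $\theta-\tilde\theta\in k\alpha+\pi\mathbb Z$.

By irrationality, $k$ is determined by $\theta$ and $\tilde\theta$. The trace of $A^k$ is $s^k+s^{-k}$, which has degree $|k|$ in $\delta=s+s^{-1}$. Hence $\deg P\ge|k|$. ∎

*Proof of Theorem 4.2(i).* Enlarge $\Delta_\theta$ to size $(l,n,m)$ by adding zero rows and columns and taking $L=0$. The original $3\times3$ pencil $sE-H_\delta$ is invertible over $\mathbb R(s,\delta)$. So (2) forces the upper right block of $P$ and the lower left block of $Q$ to vanish. A bicausal transformation of enlarged systems therefore restricts to one of the original systems, and Theorem 4.1 remains valid. Thus the memory is unbounded.

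Suppose $I$ is a Borel complete invariant. Then $\theta\mapsto I(\Delta_\theta)$ is a Borel map on the circle $\mathbb R/\pi\mathbb Z$, invariant under rotation by $\alpha$. This rotation is ergodic, so the map is constant almost everywhere. But by Theorem 4.1 its level sets are countable, a contradiction. ∎

### 6.4. Proof of Theorem 4.2(ii) and (iii)

Call a rational matrix *bounded* if the degrees of its numerators and denominators are bounded in terms of $l,n,m$. Let $\phi:\Delta\to\tilde\Delta$ be bicausal. We replace $\phi$ by a bounded bicausal transformation.

For fixed sizes, Theorem 2.2 is a first-order statement about $\mathbb R$. By (A4), it also holds over a real closure of $\mathbb K=\mathbb R(\delta)$. The nontrivial invariant factors of $A^{nn}$ are those of $[sE-H_\delta,\,-L]$. So they lie in $\mathbb K[s]$, and their product is $\chi$.

*Case 1: all roots of $\chi$ lie in $\mathbb C(\delta)$.* This includes $n_2\le1$.

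We can put $A^{nn}$ in real Jordan form with entries in $\mathbb K$, with isomorphic blocks equal. Call the resulting **FBCF** $\Sigma$. It is bounded, because the roots of $\chi$ are rational roots of a nonzero minor of the pencil.

Equations (2) are linear, so by Cramer's rule the $\mathbb K$-space of morphisms $\Delta\to\Sigma$ has a bounded basis. The determinant of a general linear combination of this basis is a nonzero polynomial in the coefficients. Hence some real combination $\psi$ is invertible. Choose $\tilde\psi:\tilde\Delta\to\Sigma$ in the same way. Let $f\ne0$ be a bounded real polynomial clearing the denominators of $\psi^{\pm1}$ and $\tilde\psi^{\pm1}$. Then
$$
g=\tilde\psi\phi\psi^{-1}
$$
is an automorphism of $\Sigma$, and $f^2g^{\pm1}$ are polynomial.

Let $r_a$ be the multiplicities of the distinct blocks of $\Sigma$. Put $\mathbb F_a=\mathbb C$ for Jordan blocks with eigenvalues outside $\mathbb K$, and $\mathbb F_a=\mathbb R$ otherwise. By (A3),
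$$
\operatorname{End}\Sigma=\Big(\prod_a\mathbb F_a(\delta)^{r_a\times r_a}\Big)\oplus\mathcal J,
$$
where $\mathcal J$ is a nilpotent ideal and the first summand acts by mixing equal blocks. Write $g=(g_a)_a+g_{\mathcal J}$. The entries of $g_a$ are normalized traces, over $\mathbb F_a(\delta)$, of blocks of $g$. Hence $f^2g_a^{\pm1}$ and $f^2g_{\mathcal J}$ are polynomial. In particular $\det(f^2g_a)$ divides $f^{4r_a}$, so it is bounded.

By the Hermite form, $f^2g_a=X_aU_a$, where both factors are polynomial, $X_a$ is bounded and $\det U_a=1$. The ring $\mathbb F_a[\delta]/(f^4)$ is a finite product of local rings. Gaussian elimination in each factor writes $U_a$ modulo $f^4$ as a product of boundedly many elementary matrices of determinant $1$. Lifting their off-diagonal entries with bounded degree gives a bounded $U_a'\equiv U_a\pmod{f^4}$ with $\det U_a'=1$. Put $g_a'=f^{-2}X_aU_a'$.

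The space $\mathcal J$ is defined by bounded linear equations. By Cramer's rule and (A1), its polynomial elements have a bounded basis. Reduce the coordinates of $f^2g_{\mathcal J}$ in this basis modulo $f^4$, and call the result $f^2g'_{\mathcal J}$.

The endomorphism $g'=(g_a')_a+g'_{\mathcal J}$ is bounded, and $g'-g$ is $f^2$ times a polynomial matrix. Since $\mathcal J$ is nilpotent and $\det g_a'=\det g_a$ for all $a$, we have $\det g'=\det g$. Thus
$$
\phi'=\tilde\psi^{-1}g'\psi=\phi+\tilde\psi^{-1}(g'-g)\psi
$$
is a bounded polynomial morphism with $\det\phi'=\det\phi$. It is therefore bicausal.

*Case 2: $\min(l,n)\le2$ and Case 1 does not apply.* Then $n_2=2=\min(l,n)$, and $\chi$ has no root in $\mathbb C(\delta)$. Every block outside $A^{nn}$ has no state or no equation. Hence $\operatorname{rank}E=2$ and, over $\mathbb K$,
$$
\operatorname{Im}E\cap\operatorname{Im}L=0,\qquad \operatorname{Im}H_\delta\subseteq\operatorname{Im}E+\operatorname{Im}L,\qquad H_\delta\ker E\subseteq\operatorname{Im}L.
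$$
Constant changes of coordinates therefore give
$$
E=\begin{bmatrix}I_2&0\\0&0\\0&0\end{bmatrix},\qquad L=\begin{bmatrix}0&0\\I&0\\0&0\end{bmatrix},\qquad H_\delta=\begin{bmatrix}A_0+\delta A_1&0\\ *&*\\0&0\end{bmatrix},
$$
and a feedback of degree at most one removes the starred blocks. The system $\tilde\Delta$ has such a form too, with the same block sizes and the same $\chi=\det(sI-A_0-\delta A_1)$.

The matrices $A_0,A_1$ have no common complex eigenvector, since one would give a root of $\chi$ in $\mathbb C[\delta]$. Such a pair of $2\times2$ matrices is determined up to simultaneous similarity by $\operatorname{tr}A_0$, $\operatorname{tr}A_1$, $\det A_0$, $\det A_1$ and $\operatorname{tr}A_0A_1$, see [13]. These numbers are determined by $\chi$, and real pairs that are similar over $\mathbb C$ are similar over $\mathbb R$. So a bounded transformation exists in this case too.

*Existence of a canonical form.* The class $n_2\le1$ is semialgebraic. Indeed, $n_2\ge2$ means that the nonzero minors of largest order have a common factor in $\mathbb R[s,\delta]$ of total degree at most $n$ and $s$-degree at least $2$. On the classes in (ii) and (iii), the bound on memory expresses $\Delta\sim\tilde\Delta$ as the solvability of finitely many polynomial equations and inequations. So the relation is semialgebraic, and (A4) gives a semialgebraic canonical form. ∎

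## 7. Conclusion

Under bicausal transformations, a DACS with one state delay reduces to a delay-free **FBCF** exactly when its frozen systems are all equivalent. For $n\ge2$, the worst-case memory of this reduction is exactly $\binom n2+1$ for completely controllable systems. Without controllability it lies between $\binom n2+1$ and $\binom n2+2n$, and we have not determined its exact value. Once there are at least three equations and three generalized states, no Borel choice of additional blocks or parameters extends the **FBCF** to a canonical form for all systems (1).

## Appendix

We recall the standard facts used in Section 6.

**(A1) Reduced bases [14].** Polynomial vectors $v_i$ are *reduced* if their leading coefficient vectors are independent. In that case $\deg\sum a_iv_i=\max_i(\deg a_i+\deg v_i)$. A submodule of $\mathbb F[\delta]^r$ generated in degree at most $\mu$ has a reduced basis of degree at most $\mu$. So does the module of all polynomial vectors in its $\mathbb F(\delta)$-span.

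**(A2) Sheaves on the projective line [15].** The global sections of $\mathcal O(d)$ are the polynomials of degree at most $d$. The degree of coherent sheaves is additive in exact sequences, and twisting by $\mathcal O(1)$ increases it by the rank. A globally generated sheaf has nonnegative degree. A coherent subsheaf of a vector bundle is a sum of line bundles $\mathcal O(a)$, with all $a\le0$ if the ambient bundle is trivial. A vector bundle $\mathcal E$ is globally generated if and only if $H^1(\mathcal E(-1))=0$, so this property is preserved by extensions.

**(A3) Krull–Schmidt theory [16].** An endomorphism of a block is an endomorphism of a Kronecker block, so it is a scalar plus a nilpotent. For a real Jordan block with non-real eigenvalues, the scalars are complex. Let $\Sigma=\bigoplus B_a^{\,r_a}$ with non-isomorphic blocks. The endomorphisms with no invertible component between blocks form a nilpotent ideal. The quotient is the product of the $r_a\times r_a$ matrix algebras over the respective scalars.

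Over $\mathbb C$ this has two consequences. The morphisms $\Sigma\to B_a$ that factor through a non-invertible morphism $B_{a'}\to B_a$ span a subspace of codimension $r_a$. An endomorphism of $\Sigma$ is invertible if and only if, for each $a$, its $r_a$ components into $B_a$ form a basis modulo that subspace.

**(A4) Semialgebraic sets [17].** A first-order statement in the language of ordered fields that holds over $\mathbb R$ holds over every real closed field. Projections of semialgebraic sets are semialgebraic. A semialgebraic equivalence relation admits a semialgebraic map selecting one element of each class.

## References

[1] Y. Chen, W. Respondek, From Morse triangular form of ODE control systems to feedback canonical form of DAE control systems, arXiv:2103.14913 (2021).

[2] J. J. Loiseau, K. Özçaldiran, M. Malabre, N. Karcanias, Feedback canonical forms of singular systems, Kybernetika 27 (1991) 289–305.

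[3] T. Berger, A. Ilchmann, S. Trenn, Quasi feedback forms for differential-algebraic systems, arXiv:2102.12713 (2021).

[4] A. S. Morse, Structural invariants of linear multivariable systems, SIAM J. Control 11 (1973) 446–465.

[5] A. S. Morse, Ring models for delay-differential systems, Automatica 12 (1976) 529–531.

[6] E. B. Lee, S. Neftci, A. W. Olbrot, Canonical forms for time-delay systems, IEEE Trans. Automat. Control 27 (1982) 128–132.

[7] M. V. Carriegos, Á. L. Muñoz Castañeda, On the K-theory of feedback actions on linear systems, arXiv:1306.1021 (2013).

[8] J. W. Brewer, L. Klingler, On feedback invariants for linear dynamical systems, Linear Algebra Appl. 325 (2001) 209–220.

[9] V. V. Sergeichuk, Canonical matrices for linear matrix problems, Linear Algebra Appl. 317 (2000) 53–102.

[10] K. Mahler, Perfect systems, Compositio Math. 19 (1968) 95–166.

[11] R. M. Guralnick, Similarity of matrices over local rings, Linear Algebra Appl. 41 (1981) 161–174.

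[12] C. G. Latimer, C. C. MacDuffee, A correspondence between classes of ideals and classes of matrices, Ann. of Math. 34 (1933) 313–316.

[13] S. Friedland, Simultaneous similarity of matrices, Adv. Math. 50 (1983) 189–265.

[14] G. D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, SIAM J. Control 13 (1975) 493–520.

[15] C. Okonek, M. Schneider, H. Spindler, Vector Bundles on Complex Projective Spaces, Birkhäuser, 1980.

[16] M. Auslander, I. Reiten, S. O. Smalø, Representation Theory of Artin Algebras, Cambridge University Press, 1995.

[17] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
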